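# Persistent Robotic Tasks with Time-Varying Production: A Sharp Threshold for the Forecast Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith, Schwager, and Rus keep a growing field bounded by controlling the speeds of robots on fixed closed paths. They suggest that a receding horizon version of their linear program could handle production rates that change in time. We determine the worst-case limit of all deterministic on-line schemes. Suppose that production is at most $\bar p$, and that robots knowing the future could keep the field below $B$ even if production were raised by $\epsilon\le\bar p$. Given these parameters and an exact forecast of length $\Lambda$, the best field bound valid for all tasks is, in the limit of short laps, within $B$ of
$$\frac{\bar p}{2\epsilon B}\,\max\{B-\epsilon\Lambda,\,0\}^2 .$$
Thus $B/\epsilon$ is a sharp threshold for the horizon. For horizons well below it and $m\ge(\bar p/\epsilon)^2$ points of interest, we also find the optimal order in $m$. The matching examples use one robot with a position-dependent convex footprint. Well below the threshold, a disk moving on a circle already forces order $\bar pB/\epsilon$ for small $\epsilon$.

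## I. Introduction

This paper concerns robots that sweep an environment forever while the rate at which it gets dirty keeps changing. In the model of [1], robots circulate on given paths, and a field grows at each point of interest except while a robot's footprint consumes it. For constant, known production rates, [1] computes stabilizing speeds with a linear program (LP), and shows that a stability margin absorbs an additive error $\epsilon$ in the rates. For rates that vary in time, [1, Sec. VI-A] proposes solving the LP repeatedly over a receding horizon.

We ask how much any such extension can achieve. The obstacle is that a footprint covers several points at once. A point that needs service now can be covered together with different sets of other points, and the right choice may become apparent only much later.

### A. Contributions

Let $B$ be the field bound that robots knowing the future can maintain with margin $\epsilon$, and let $T$ be the longest possible lap time. Write $z^+=\max\{z,0\}$ and
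$$\kappa=\frac{\bar p}{\epsilon},\qquad \Psi(B)=\frac{\bar p\,\big((B-\epsilon\Lambda)^+\big)^2}{2\epsilon B},\qquad G=\min\Big\{\kappa,\ \sqrt{\kappa\ln m},\ \frac{B\ln m}{\epsilon\Lambda}\Big\}.$$
The last term of $G$ is omitted if $\Lambda=0$. Controllers are deterministic, know $B$, $\epsilon$ and $\bar p$, and see the production at all points $\Lambda$ time units ahead.

1. For any number of robots, a receding horizon LP controller keeps the steady-state field at most $\Psi(B+5\bar pT)+B+10\bar pT$ (Theorem III.1).
2. There are single-robot tasks, with arbitrarily short laps and sufficiently many points, whose best guarantee is at least $\Psi(B)-B$, up to an arbitrarily small error (Theorem IV.4).
3. With at most $m$ points and $\bar pT\le B$, a field of $O(B(G+1))$ is achievable. This is tight up to constant factors and an additive $B$ when $m\ge\kappa^2$ and $\epsilon\Lambda\le B/512$ (Theorems III.3 and IV.5).
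4. If $\kappa\ge64$ and $\epsilon\Lambda\le B/128$, a disk footprint on a circular path can force a field of $\kappa B/256$ (Theorem V.1).

Items 1 and 2 are the main result. For $\Lambda=\lambda B/\epsilon$ and vanishing lap time, the worst-case optimal field is $B$ times $\frac\kappa2((1-\lambda)^+)^2\pm1$. Every fixed $\lambda<1$ therefore leaves a loss that is unbounded as $\epsilon\to0$, while $\lambda=1$ removes the loss entirely.

### B. Related Work

The closest work concerns on-line buffer minimization. Chrobak et al. [2] compare on-line and off-line peak backlog for processors with conflicts. They obtain a finite ratio for every conflict graph and a tight logarithmic ratio for cliques. Rote [3] relates this problem to pursuing a target whose position is known only approximately. He shows that the lag can grow without bound under Euclidean speed constraints, but not under polyhedral ones. We borrow from these papers the idea of concealing the off-line decisions within the permitted buffer. Our bounds quantify the effect of a margin and a forecast, uniformly over all service polytopes. The minimum backlog problem [4] also has a mobile server and adversarial production, but its server chooses a route and empties one location at a time.

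Backlog bounds proportional to $1/\epsilon$ are familiar from adversarial queueing [5], and that order alone is easy to achieve here. To our knowledge, the sharp constant, the threshold, and the matching bounds in $m$ and $\Lambda$ are new. A lookahead threshold of a different kind occurs in stochastic admission control [6], [7].

Our first controller adapts the averaging of overlapping plans in [8], by letting plans extend into the past. Our second uses an exponential potential, as in [9]. One lower bound uses the quadratic scoring rule [10].

Section II sets up the model and Section III gives the controllers. Section IV proves the matching lower bounds, Section V treats the circle, and Section VI lists open problems.

## II. Problem Formulation

### A. Tasks with Time-Varying Production

As in [1], a task has a set $Q$ of $m$ points and finitely many robots. Robot $r$ has a closed path, a footprint that depends on its position, positive speed limits, and consumption rates $c_r(q)$. Its path splits into finitely many arcs of positive length, and it starts at an endpoint of one of them. In the interior of arc $j$ it covers a fixed set $S_{rj}\subseteq Q$. The speed limits let it cross that arc in any time in an interval $[l_{rj},u_{rj}]\subset(0,\infty)$. We put $T=\max_r\sum_ju_{rj}$.

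A *motion* of the team determines the consumption $x(q,t)$, which is the sum of $c_r(q)$ over the robots covering $q$. The production $p(q,t)\in[0,\bar p]$ is measurable. The field has derivative $p-x$, except that it cannot become negative. Hence, for $t\ge t_0$,
$$Z(q,t)=\max\Big\{Z(q,t_0)+\int_{t_0}^t(p-x),\ \max_{t_0\le a\le t}\int_a^t(p-x)\Big\}.\tag{1}$$
We call $\int_I(p-x)$ the *deficit* on the interval $I$. Vector operations are coordinatewise, and a scalar stands for a constant vector. Throughout, $B>0$, $0<\epsilon\le\bar p$ and $\Lambda\ge0$.

**Definition II.1 (Feasible Production).** A production is *feasible* if some motion satisfies $\int_I(p+\epsilon-x)\le B$ for every bounded interval $I$.

By (1), this motion keeps an initially empty field at most $B$ under the production $p+\epsilon$.

**Definition II.2 (On-Line Controller).** A *controller with horizon $\Lambda$* assigns a motion to each production and initial field. The motion on $[0,t]$ may depend on the production only through its values on $[0,t+\Lambda)$. The controller's cost is the supremum of $\max_q\limsup_{t\to\infty}Z(q,t)$ over feasible productions and initial fields. We write $\mathcal H^*$ for the infimum of this cost over controllers.

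Even for $\Lambda=0$, this class includes feedback from the entire field. Our lower bounds thus also apply to robots that sense only within their footprints.

### B. Reduction to Average Rates

Let $P$ be the polytope of vectors
$$y(q)=\sum_rc_r(q)\sum_{j:\,q\in S_{rj}}\alpha_{rj},\qquad\text{where}\quad\sum_j\alpha_{rj}=1,\quad f_rl_{rj}\le\alpha_{rj}\le f_ru_{rj}.\tag{2}$$
The variables are the time fractions $\alpha_{rj}$ and lap frequencies $f_r$, as in [1, Sec. IV]. A *schedule* is a piecewise constant map from $[0,\infty)$ to $P$.

**Lemma II.3 (Motions and Schedules).**

1. For every motion there is a schedule $y$ with $\int_a^by\ge\int_{a+T}^{b-T}x$ whenever $b-a\ge2T$.
2. For every schedule $y$ there is a motion with $\int_a^bx\ge\int_a^{b-2T}y$ whenever $b-a\ge2T$. The motion on $[0,t]$ depends only on $y$ on $[0,t]$.

The proof is in the Appendix. Now let $p_j$ be the average production in *slot* $j$, the interval $[jT,(j+1)T)$. Put
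$$\beta=B/T+4\bar p,\qquad \ell=\lceil\Lambda/T\rceil .$$
The letter $J$ always denotes a finite interval of nonnegative integers.

**Lemma II.4 (Discrete Time).**

1. If $p$ is feasible, there are $y_j^*\in P$ with $\sum_{j\in J}(p_j+\epsilon-y_j^*)\le\beta$ for all $J$.
2. Suppose a rule chooses $x_j\in P$ from the vectors $p_i$ with $i<j+\ell$. Suppose that, for some $A\ge0$, $\gamma>0$ and $j_0$, every feasible $p$ satisfies
$$\sum_{j\in J}(p_j-x_j)\le A-\gamma|J|\qquad\text{for all }J\subset[j_0,\infty).$$
Then $\mathcal H^*\le AT+5\bar pT$.

*Proof.* The schedule from Lemma II.3(1) satisfies $\int_I(p+\epsilon-y)\le B+2T(\bar p+\epsilon)\le\beta T$. Its slot averages prove part 1.

For part 2, schedule $x_j$ in slot $j+1$ and apply Lemma II.3(2). The resulting controller has horizon $\Lambda$ because $\ell T\le\Lambda+T$. For $a\ge j_0T$, let $J$ index the slots contained in $[a,b-3T]$. Consumption on $[a,b]$ is at least $T\sum_Jx_j$, and these slots omit at most $5T$ of $[a,b]$. So the deficit is at most $AT+5\bar pT-\gamma T|J|$. In (1) with $t_0=j_0T$, the first term tends to $-\infty$ and the second is at most $AT+5\bar pT$. ∎

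## III. Receding Horizon Controllers

We give two controllers, both valid for any number of robots. The first achieves the sharp bound of Theorem III.1. The second improves on it when there are few points.

### A. A Sliding Window Controller

Let $n=\lfloor\beta/\epsilon\rfloor+1$. In this subsection, replace $\ell$ by $\min\{\ell,n\}$ and put $d=n-\ell$. For each $k\ge d$, *plan $k$* consists of vectors $y_j^k\in P$, for $k-d\le j<k+\ell$, that solve the LP
$$\sum_{j\in J}(p_j+\epsilon-y^k_j)\le\beta\qquad\text{for all }J\subseteq[k-d,k+\ell).\tag{3}$$
A solution exists by Lemma II.4(1).

Each plan is executed with weight $1/n$. Its entries for past slots are executed at once, and its other entries on time. Thus, for $i\ge n$,
$$x_i=\frac1n\Big(\sum_{j=i-d}^{i-1}y_j^i+\sum_{k=i-\ell+1}^{i}y_i^k\Big).\tag{4}$$
Earlier choices are arbitrary. This vector lies in $P$ and depends only on $p_j$ with $j<i+\ell$.

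**Theorem III.1 (Sliding Window Bound).** Every task satisfies
$$\mathcal H^*\le\Psi(B+5\bar pT)+B+10\bar pT .$$

*Proof.* Let $\hat p_i=\frac1n\big(\ell p_i+\sum_{h=1}^dp_{i-h}\big)$. This is (4) with each $y_j^k$ replaced by $p_j$. Fix $J\subset[n,\infty)$.

Entry $j$ of plan $k$ is executed in slot $\max\{j,k\}$. Hence the entries of one plan executed during $J$ form an interval, and at most $|J|+\ell$ plans contribute. By (3),
$$\sum_{i\in J}(\hat p_i+\epsilon-x_i)\le\frac{\beta(|J|+\ell)}n\le\beta+\frac\beta n|J|.$$
Also $\sum_{i\in J}(p_i-p_{i-h})\le h\bar p$, so $\sum_{i\in J}(p_i-\hat p_i)\le\bar p\,d(d+1)/(2n)$.

Lemma II.4(2), with $\gamma=\epsilon-\beta/n>0$, now gives
$$\mathcal H^*\le\frac{\bar p\,(dT)^2}{2nT}+\frac{\bar pT}2+\beta T+5\bar pT.$$
Since $dT\le(nT-\Lambda)^+$, the first term is at most $\Psi(\epsilon nT)$. Finally, $\Psi$ is nondecreasing and $\epsilon nT\le B+5\bar pT$. ∎

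### B. A Weighted Block Controller

Fix any integer $n\ge1$ and divide the slots into consecutive blocks of length $n$. Put $g=\epsilon n/2$, $\eta=g/(30\beta^2)$ and $U_0=0\in\mathbb R^Q$.

For block $k$, set $w_k=e^{\eta U_k}-1$. Choose $y_j\in P$ for its slots, and $D_k\in[-\beta,\beta]^Q$, to minimize $w_k\cdot D_k$ subject to
$$\sum_{j\in J}(p_j+\epsilon-y_j)\le\beta\ \text{ for all $J$ in the block},\qquad\sum_{j\text{ in the block}}(p_j+\epsilon-y_j)\le D_k.$$
Then set $U_{k+1}=(U_k+D_k-g)^+$. The plans are executed with delay $d=(n-\ell)^+$, so that $x_j=y_{j-d}$ depends only on $p_i$ with $i<j+\ell$.

**Proposition III.2 (Block Bound).** For every $n\ge1$,
$$\mathcal H^*\le\bar p\,(nT-\Lambda)^++\frac{60(\beta T)^2\ln(4m)}{\epsilon nT}+3\beta T+5\bar pT .$$

*Proof.* Let
$$z_k=\max_{0\le i\le kn}\sum_{j=i}^{kn-1}(p_j+\epsilon-y_j^*)\in[0,\beta]^Q.$$
The choices $y_j^*$ and $D_k^*=z_{k+1}-z_k$ satisfy the constraints for block $k$. Therefore $w_k\cdot(D_k-D_k^*)\le0$. We claim that
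$$U_k\le\beta+\eta^{-1}\ln(4m).\tag{5}$$

If $g\ge\beta$, then $U_k=0$ for all $k$. Otherwise define
$$\phi(u)=e^{u^+}-u^+-1,\qquad\Phi_k=\sum_q\phi\big(\eta(U_k(q)-z_k(q))\big).$$
Fix a coordinate and let $\Delta=D_k-D_k^*-g$, so $|\Delta|\le3\beta$. Its term in $\Phi_{k+1}$ is at most $\phi(\eta(U_k-z_k)+\eta\Delta)$, because that term is zero when $U_{k+1}=0$.

Within distance $4\eta\beta\le2/15$ of $\eta U_k$, the derivative $\phi'$ differs from $w_k$ by at most $5\eta\beta(w_k+1)$. So the term increases by at most $\eta w_k\Delta+15\eta^2\beta^2(w_k+1)$. Summing, and using $\Phi_k\le\|w_k\|_1$, gives
$$\Phi_{k+1}-\Phi_k\le-\eta g\|w_k\|_1+\frac{\eta g}2(\|w_k\|_1+m)\le\frac{\eta g}2(m-\Phi_k).$$
Since $\Phi_0=0$ and $\eta g/2<1$, induction gives $\Phi_k\le m$. The inequality $\phi(u)\ge e^u/2-1$ proves (5).

Over consecutive whole blocks, $\sum(D_k-g)$ is at most the final value of $U$. An interval also meets at most two partial blocks, so
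$$\sum_{j\in J}(p_j+\epsilon/2-y_j)\le3\beta+\eta^{-1}\ln(4m).$$
The delay adds at most $\bar pd$. Apply Lemma II.4(2) with $\gamma=\epsilon/2$. ∎

**Theorem III.3 (Bound for $m$ Points).** There is an absolute constant $C$ such that every task with at most $m$ points, $m\ge2$, and $\bar pT\le B$ satisfies $\mathcal H^*\le CB(G+1)$.

*Proof.* Theorem III.1 gives $\mathcal H^*\le3\kappa B+11B$. For the other terms of $G$, take
$$L=\max\big\{\Lambda,\ B\sqrt{\ln m/(\epsilon\bar p)}\big\},\qquad n=\lceil L/T\rceil.$$
We have $\beta T\le5B$ and $\bar p(L-\Lambda)\le B^2\ln m/(\epsilon L)$. Proposition III.2 thus gives $\mathcal H^*=O(B+B^2\ln m/(\epsilon L))$. The quantity $B\ln m/(\epsilon L)$ is the minimum of the last two terms of $G$. ∎

## IV. Matching Lower Bounds

We first show that a single robot can realize an abstract game with a finite set of rate vectors. We then give two games, which yield Theorems IV.4 and IV.5.

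### A. From Rate Games to Tasks

Consider one robot with consumption rates $c$ and covered sets $S_j$. Let $P_\infty$ be the convex hull of the vectors $c\,\mathbf 1_{S_j}$.

**Lemma IV.1 (Time Sharing).** Let $\delta>0$, $0<B'<B$ and $0<T\le(B-B')/(4\bar p)$. There are constant speed limits, with longest lap time $T$, under which the following holds. If a piecewise constant $y$ with values in $P_\infty$ satisfies $\int_I(p+\epsilon+\delta-y)\le B'$ for all $I$, then $p$ is feasible.

*Proof.* Normalize the arc lengths $\lambda_j$ to sum to one, and put $\nu=\min\{1,\delta/\max c\}$. Take $v_{\min}=1/T$ and $v_{\max}=v_{\min}/(\nu\min_j\lambda_j)$.

For any probability vector $\alpha$, the fractions $(1-\nu)\alpha_j+\nu\lambda_j$ satisfy (2) with $f=\nu v_{\max}$. Hence some schedule dominates $y-\delta$. Lemma II.3(2) turns it into a motion with $\int_I(p+\epsilon-x)\le B'+4\bar pT\le B$. ∎

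**Definition IV.2 (Rate Game).** A *rate game* has a finite set $\Sigma$ of *sites* and a finite set $X\subset[\epsilon,2\bar p]^\Sigma$ of *actions*.

- A *$B'$-episode* of length $E$ is a production on $\Sigma$, with values in $[0,\bar p]$, that vanishes from time $E$ on. It must admit a piecewise constant *witness* $x^*:[0,E)\to X$ with $\int_I(p+\epsilon-x^*)\le B'$ for all $I\subseteq[0,E)$.
- A *player* chooses measurable actions $x(t)\in X$. Its choices on $[0,t)$ depend only on the production on $[0,t+\Lambda)$.
- A family of episodes *forces $H$ with tolerance $\delta$* if, for every player, some episode, site and interval $I\subseteq[0,E)$ satisfy $\int_I(p-x-3\delta)\ge H$.

**Lemma IV.3 (Realization).** Let $0<\delta\le\bar p$ and $0<B'<B$. Suppose a family of $B'$-episodes forces $H$ with tolerance $\delta$. Then, for every sufficiently small $T$, some single-robot task with $|\Sigma|\lceil4\bar p/\delta\rceil$ points has $\mathcal H^*\ge H$. It has constant speed limits, consumption rate $4\bar p$ at every point, and convex footprints.

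*Proof.* Put $c=4\bar p$, $k=\lceil c/\delta\rceil$ and $Q=\Sigma\times\mathbb Z_k$. For $x\in X$, let $n_x(\sigma)=\lceil k(x(\sigma)+2\delta)/c\rceil\le k$. Then $\tilde x=cn_x/k$ lies between $x+2\delta$ and $x+3\delta$.

Give the path one arc for each $(x,j)\in X\times\mathbb Z_k$. This arc covers $(\sigma,i)$ exactly when $i\in\{j+1,\dots,j+n_x(\sigma)\}$. To obtain these sets with convex footprints, place $Q$ on a circle and take convex hulls. All copies of a site receive that site's production.

Sharing time equally among the arcs labeled $x$ gives every copy of $\sigma$ the rate $\tilde x(\sigma)$. Conversely, on any one of these arcs, the average consumption over the copies of $\sigma$ is $\tilde x(\sigma)$.

Concatenate any sequence of episodes, separated by pauses of length $\Lambda+B'/\delta$ with no production. Follow the witnesses during episodes and any action during pauses. The integral of $p+\epsilon+\delta-\tilde x$ is at most $B'$ within an episode. The integrand is at most $-\delta$ in a pause, so a full pause contributes at most $-B'$. By Lemma IV.1, the concatenation is feasible.

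Now fix a controller and choose the episodes one at a time. Given the earlier episodes, the label of the robot's current arc defines a player for the next one. Because of the pause, later episodes cannot affect the motion during this one. Choose an episode that forces $H$ against this player. Averaging over copies, some point has a deficit of at least $H$. By (1), the field reaches $H$ in every episode. Since $Q$ is finite, it does so at one point at arbitrarily late times. ∎

### B. The Sharp Constant and Threshold

In the next game, serving a *beacon* requires guessing one digit of a secret word. A wrong guess slightly reduces the service given to that word. The production reveals each digit just too late.

**Theorem IV.4 (Optimality of the Sliding Window).** For every $\xi>0$ there is a single-robot task with $T\le\xi$, constant speed limits, a uniform consumption rate, and convex footprints, such that
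$$\mathcal H^*\ge\Psi(B)-B-\xi .$$

*Proof.* We may assume $\epsilon\Lambda<B$ and $\bar p\ge2\epsilon$, since otherwise $\Psi(B)\le B$. For positive integers $n,M,K$ with $M\ge2$, put
$$W=\frac B\epsilon,\qquad s=W-\Lambda,\qquad h=\frac sn,\qquad g=\frac{B}{s+n(W-s/2)} .$$
Since $s\le W$, we have $ng\le2\epsilon\le\bar p$.

*The game.* The sites are beacons $1,\dots,K$ and words $\sigma\in\{1,\dots,M\}^K$. Actions are indexed by vectors $a\in\{0,\dots,M\}^K$ with at most $n$ nonzero entries:
$$x_a(i)=\epsilon+\bar p\,\mathbf 1[a_i\ne0],\qquad x_a(\sigma)=\epsilon+\bar p-g\,\big|\{i:a_i\notin\{0,\sigma_i\}\}\big| .$$
These rates lie in $[\epsilon,2\bar p]$.

For each secret word $\omega$ there is an episode of length $E=Kh+W$. Its production is zero except as follows.

- Beacon $i$ produces at rate $\bar p$ on $I_i=[ih,ih+s)$.
- The word $\omega$ produces at rate $\bar p$ throughout.
- A word that first differs from $\omega$ in digit $i$ produces at rate $\bar p$ on $[0,ih+W)$.

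*The witness.* Set $a_i=\omega_i$ during $I_i$, and $a_i=0$ otherwise. At most $n$ of these intervals overlap, so this is an action. The integrand $p+\epsilon-x_a$ vanishes at the beacons and at $\omega$.

Consider a word that first differs from $\omega$ in digit $i$. After time $ih+W$, its integrand is nonpositive. Before then, it is at most $g\,|\{j\ge i:t\in I_j\}|$. Its integral over any interval is therefore at most
$$g\sum_{k\ge0}\min\{s,(W-kh)^+\}\le g\Big(s+\frac1h\int_0^W\min\{s,u\}\,du\Big)=B .$$
So these are $B$-episodes.

*The player.* Fix a player, and let $H$ be its largest deficit over all episodes, sites and intervals. Let $\tau_i$ be the time within $I_i$ during which it uses $a_i\ne0$. Beacon $i$ gives
$$H\ge(\bar p-\epsilon)s-\bar p\,\tau_i.\tag{6}$$

Choose $\omega$ uniformly at random. The production on $[0,ih+W)$ is determined by $\omega_1,\dots,\omega_{i-1}$. Since $s+\Lambda=W$, so are the actions during $I_i$. Each nonzero guess $a_i$ made then is wrong with probability $1-1/M$. The expected deficit of $\omega$ on $[0,E)$ therefore gives
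$$H\ge-\epsilon E+g(1-1/M)\sum_{i=1}^K\mathbb E\,\tau_i.\tag{7}$$
With $\rho=Kg(1-1/M)$, inequalities (6) and (7) imply
$$H\ge\frac{(\bar p-\epsilon)s-\bar p\,\epsilon E/\rho}{1+\bar p/\rho}.$$
This bound does not depend on the player. As $K,M\to\infty$, we have $\rho\to\infty$ and $E/\rho\to h/g$. As $n\to\infty$, we have $h/g\to s(W-s/2)/B$. The bound thus approaches
$$(\bar p-\epsilon)s-\bar ps\Big(1-\frac s{2W}\Big)=\frac{\bar ps^2}{2W}-\epsilon s\ \ge\ \Psi(B)-B.$$

Finally, run the construction with $B'$ slightly below $B$, and fix sufficiently large $n,M,K$. A tolerance $\delta$ costs at most $3\delta E$, which can be made arbitrarily small. Lemma IV.3 and the continuity of $\Psi$ complete the proof. ∎

### C. Dependence on the Number of Points

With few sites, the secret must be revealed slowly. We reveal it by a random walk.

**Theorem IV.5 (Lower Bound for $m$ Points).** There is an absolute constant $C$ with the following property. If $m\ge\max\{2,\kappa^2\}$ and $\epsilon\Lambda\le B/512$, then some single-robot task with at most $m$ points and $\bar pT\le B$ has $\mathcal H^*\ge B(G/C-1)$.

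*Proof.* Take positive integers $d,n$ with
$$256\,dn^2\le\kappa,\qquad512\,n\epsilon\Lambda\le B.\tag{8}$$
Put $s=B/(256\epsilon n)$, so that $\Lambda\le s/2$.

*The game.* The sites are $\sigma\in\{-n,n\}^d$. For each integer vector $a\in[-n,n]^d$ there is an action $f_a+\epsilon$, where
$$f_a(\sigma)=\tfrac34\bar p-16\epsilon\|a-\sigma\|_2^2\ \in\ [\bar p/2,\,3\bar p/4].$$
Start a walk at $a=0$. In each round, add a fair random sign to the first coordinate that is not yet $\pm n$. The walk stops at a site $\omega$ after $dn^2$ rounds in expectation. It is a bounded martingale, so the conditional mean of $\omega$ is always the current position.

Each terminating walk defines an episode. A round from $a$ to $a'$ has production $f_a$ for time $s$, followed by $2f_{a'}-f_a$ for time $s$. Both lie in $[0,\bar p]$, because $|f_a-f_{a'}|\le64\epsilon n\le\bar p/4$.

*The witness.* Use $f_{a'}+\epsilon$ throughout the round. The running integral of $p+\epsilon-x^*$ stays in $[-B/4,B/4]$ and returns to zero after each round. These are therefore $(B/2)$-episodes.

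*The player.* Let $b(t)$ index the player's action during a round. Since $\Lambda\le s$, it is determined by the walk through $a'$. Conditional on that history,
$$\mathbb E\big[f_{a'}(\omega)-f_{b(t)}(\omega)\big]=16\epsilon\|b(t)-a'\|_2^2\ge0.$$
During the first $s-\Lambda$ time units, $b(t)$ is determined before the step from $a$ to $a'$. Averaging over that step gives $\mathbb E\|b(t)-a'\|_2^2\ge1$.

Total production in the round is $2sf_{a'}$. With $\delta=\epsilon/3$, and conditional on the history before the round, the expected integral of $p-x-3\delta$ at $\omega$ is thus at least
$$16\epsilon(s-\Lambda)-4\epsilon s\ge4\epsilon s=\frac B{64n}.$$
The contributions of rounds are uniformly bounded and their number is integrable, so we may sum. The expected total is at least $Bdn/64$, and some episode achieves at least this value. Lemma IV.3 gives a task with at most $13\kappa2^d$ points and $\mathcal H^*\ge Bdn/64$.

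*The parameters.* The theorem is trivial if $G\le C$. We may therefore assume that $\kappa$, and hence $m$, exceeds a large constant. Take
$$d=\Big\lfloor\min\Big\{\frac\kappa{256},\frac{\log_2m}4\Big\}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\sqrt{\frac{\kappa}{256d}},\frac B{512\epsilon\Lambda}\Big\}\Big\rfloor .$$
Both are positive, (8) holds, and $13\kappa2^d\le13m^{3/4}\le m$. If the first term determines $d$, then $dn=\Omega(\kappa)$. Otherwise $dn=\Omega(\min\{\sqrt{\kappa\ln m},B\ln m/(\epsilon\Lambda)\})$. In both cases $dn=\Omega(G)$. ∎

## V. An Example with a Disk Footprint

The footprints in Section IV change shape along the path. We now show that a loss of order $\kappa$ does not require this freedom.

**Theorem V.1 (A Disk on a Circle).** Suppose $\kappa\ge64$ and $\epsilon\Lambda\le B/128$. For every sufficiently small $T$, there is a task with $2^{O(\kappa)}$ points and $\mathcal H^*\ge\kappa B/256$. It has one robot on a circular path, constant speed limits, two distinct consumption rates, and a fixed-radius disk footprint centered at the robot.

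*Proof.* Let the disk have $\sqrt2$ times the radius of the path, so that it covers a closed half of the path. Put $K=\lceil\kappa/16\rceil$. Place points $q_1,\dots,q_{2^K}$ in order within a quarter of the path. For $i<2^K$, place a beacon $o_i$ opposite the midpoint of the short arc from $q_i$ to $q_{i+1}$.

Each of the following sets lies in an open semicircle, and so is covered along an arc: all the $q_j$; all the beacons; $\{o_i\}\cup\{q_j:j\le i\}$; and $\{o_i\}\cup\{q_j:j>i\}$. However, no footprint contains $o_i,q_j,q_{j'}$ with $j\le i<j'$, since their triangle has the center in its interior.

Put $s=B/(128\epsilon)$ and $g=B/(2s)=64\epsilon\le\bar p$. The consumption rate is $c=\bar p+4\epsilon$ at the $q_j$ and $c'=c\bar p/g$ at the beacons.

An episode has $K$ rounds, each of length $s+\Lambda\le2s$. Initially all the $q_j$ are *active*. In each round, the active points produce at rate $\bar p$. The beacon that splits them in half also does so for the first $s$ time units, which we call the *pulse*. There is no other production. After the round, one chosen half remains active.

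For feasibility, always spend a fraction $2\epsilon/c'$ of the time covering all beacons. During a pulse, spend a fraction $g/c$ covering its beacon and the chosen half. Spend the remaining time covering all the $q_j$. This is possible because $g+2\epsilon g/\bar p<c$.

Every point then receives service at least $p+2\epsilon$, except the half being discarded during the current pulse. That half falls short by at most $gs=B/2$, and each point is discarded at most once per episode. Pauses of length $\Lambda+B/\bar p$ remove this shortfall. By Lemma IV.1 with $\delta=\epsilon$ and $B'=B/2$, every concatenation of episodes with these pauses is feasible.

Now fix a controller. Its motion during a pulse does not depend on which half will be chosen. If it covers the beacon for less than $\bar ps/(2c')$ during the pulse, the beacon's deficit is at least $\bar ps/2=\kappa B/256$.

Otherwise, one of the two halves is entirely uncovered for at least $\bar ps/(4c')$. Choose that half. Over the round, each of its points has a deficit of at least
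$$\frac{c\,\bar ps}{4c'}-4\epsilon(s+\Lambda)\ge\frac B8-\frac B{16}=\frac B{16}.$$
If this case occurs in all $K$ rounds, the last active point has a deficit of at least $KB/16\ge\kappa B/256$. Repeating episodes as in Lemma IV.3 proves the theorem. ∎

## VI. Conclusions, Extensions, and Open Problems

With time-varying production, the margin $\epsilon$ determines how far ahead the robots need to see. Averaging the solutions of a sliding window LP is optimal among deterministic controllers, in the worst case over tasks with short laps, up to an additive $2B$. The forecast needed to match the off-line bound has length $B/\epsilon$.

Several questions remain.

- **Fixed footprints.** For disks we obtained the order $\kappa B$, but not the constant $1/2$ or the exact threshold.
- **Bounded speed ratios.** Our examples choose $v_{\max}/v_{\min}$ depending on the instance. A fixed ratio may permit better bounds.
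- **Limited information.** Our controllers use exact, shared forecasts and known values of $B$ and $\epsilon$. The lower bounds persist with less information, but we do not know whether they can then be attained.

## Appendix: Proof of Lemma II.3

Consumption is additive, so it suffices to treat each robot separately.

For part 1, consider a lap with duration $D$ and arc crossing times $\tau_j$. Throughout this lap, schedule $\alpha_j=\tau_j/D$ and $f=1/D$. This satisfies (2) and preserves the lap's total consumption. Every lap meeting $[a+T,b-T]$ lies in $[a,b]$, which proves the inequality.

For part 2, fix a representation (2) for each point of $P$. The schedule then gives functions $\alpha_j(t)$ and $f(t)$. Define $t_k$ by $\int_0^{t_k}f=k$. The numbers $\int_{t_{k-1}}^{t_k}\alpha_j$ lie in $[l_j,u_j]$, and their sum is $t_k-t_{k-1}$. This sum is at most $T'=\sum_ju_j\le T$.

The robot first drives a slowest lap, of duration $T'$. It then uses these numbers as crossing times during $[t_{k-1}+T',t_k+T']$. They are known in time because $t_k\le t_{k-1}+T'$. If $[t_{k-1},t_k]$ meets $[a,b-2T]$, the corresponding lap lies in $[a,b]$ and has the same total consumption. Summing over these laps proves the claim. ∎
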